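# A short proof of the complexity of tensor methods for strongly monotone variational inequalities and saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostroukhov, Kamalov, Dvurechensky and Gasnikov bounded the complexity of $p$-th order methods for strongly-convex-strongly-concave saddle point problems by restarting a high-order Mirror-Prox method and then switching to a Newton-type method. We give a short, self-contained proof of their result, in the stronger form $O\big((L_pR^{p-1}/\mu)^{2/(p+1)}+\log\log(\mu R^2/\varepsilon_G)\big)$ for $p\ge2$, with absolute constants. The proof examines a single iteration of a single method. A rescaled power of the distance to the solution satisfies $b_{k+1}^3+b_{k+1}^2\le b_k^3$, and both terms of the bound follow from this inequality. No restarts, averaging, line search or change of method are needed. The bound for gradient norm minimization follows without its logarithmic factor. The case $p=1$ is covered separately.

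## 1 Introduction

Consider the saddle point problem (SPP)
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} g(x,y), \tag{1}
$$
where $g$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The operator $F=(\nabla_xg,-\nabla_yg)$ is then $\mu$-strongly monotone. So (1) is an instance of the unconstrained strongly monotone variational inequality
$$
\text{find } z^*\in\mathbb R^d \text{ such that } F(z^*)=0. \tag{2}
$$

Suppose that $\nabla^{p-1}F$ is $L_p$-Lipschitz and that the starting point lies within distance $R>0$ of $z^*$. Put
$$
K:=\max\Big\{1,\frac{L_pR^{p-1}}{\mu}\Big\}^{\frac2{p+1}}.
$$
Ostroukhov, Kamalov, Dvurechensky and Gasnikov [1, Theorem 1] give the bound
$$
O\Big(K\log\frac{\mu R^2}{\varepsilon_G}\Big) \tag{3}
$$
on the number of iterations needed for duality gap $\varepsilon_G$. Their main theorem [1, Theorem 3] assumes in addition that $F$ is $L_1$-Lipschitz and $\nabla F$ is $L_2$-Lipschitz. It improves (3) to
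$$
O\Bigg(K\log\frac{L_2R\max\{1,L_1/\mu\}}{\mu}+\log\frac{\log\frac{L_1^3}{2\mu^2\varepsilon_G}}{\log\frac{L_1L_2}{\mu^2}}\Bigg). \tag{4}
$$
The proof imports two convergence analyses: that of HighOrderMirrorProx by Bullins and Lai [2], and that of the cubic regularized Newton method by Huang, Zhang and Zhang [3].

Later work simplified the underlying method. Adil, Bullins, Jambulapati and Sachdeva [4] and Lin and Jordan [5] removed the step size search by regularizing the Taylor model, as Nesterov [6] did in minimization. For strongly monotone operators, the shortest arguments we know are those of Huang and Zhang [7, Sections 3–4] and of [8, Section 4]. They sum an energy inequality over an epoch, bound the sum of the step sizes by a power mean inequality, and restart. The local superlinear rate comes from a second analysis.

Jiang and Mokhtari [9] avoid restarts. For $p\ge2$ they obtain $O(K+\log\log(1/\varepsilon))$ iterations, in a more general setting, through a considerably longer analysis of an optimistic method with line search.

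The exponent $2/(p+1)$ is now known not to be optimal. An anchored tensor method achieves $1/(p-1)$ for strongly monotone operators [10], which is smaller when $p\ge4$. For monotone operators, accelerated anchored methods achieve the optimal exponent $2/(3p-1)$ [8, 11, 12]. The aim of this paper is a simpler proof of the result of [1], and we claim no new rate.

We read (3) and (4) as complexity bounds for the problem class, and prove them with a simpler method than those of [1]. The argument has three parts.

First, we show that one iteration decreases the squared distance to $z^*$ by an amount that depends only on the new distance. The step length drops out, so nothing has to be summed over iterations.

Second, for $p\ge2$ a change of variable turns this inequality into $b_{k+1}^3+b_{k+1}^2\le b_k^3$. This gives the complexity
$$
O\Big(K+\log\log\frac{\mu R^2}{\varepsilon_G}\Big) \tag{5}
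$$
without the additional Lipschitz assumptions. Remark 1 compares it with the printed form of (4).

Third, we apply the result to a regularized operator. This gives the gradient norm bound of [1, Theorem 4] without its logarithmic factor.

The ingredients of the method are known. Its first step is the tensor step of [4, 5, 7], which we use only through the relative error and large-step conditions of Solodov, Svaiter and Monteiro [13, 14]. Its second step and the contraction in Lemma 1 are, up to constants, those that Jiang, Jin and Mokhtari use for quasi-Newton methods [15, 16]. A balancing of two powers similar to (9) appears in Nesterov's work [17, Lemma 6], which proves a linear rate for uniformly monotone operators. What we add is the closed recursion (10) and the derivation of the whole of (5) from it.

Section 2 fixes the notation and assumptions. Sections 3.1 and 3.2 prove the main theorem, and Section 3.3 treats the gradient norm. Section 3.4 covers $p=1$ and the original restarted method of [1]. Section 4 discusses the proof and its limits.

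## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of multilinear maps. An oracle call returns $F,\nabla F,\dots,\nabla^{p-1}F$ at one point. For (1), these are the derivatives of $g$ of orders $1$ to $p$. The Taylor polynomial of $F$ at $z$ is
$$
\Phi_z(u):=\sum_{i=0}^{p-1}\frac1{i!}\nabla^iF(z)[u-z]^i .
$$
The duality gap of $z=(x,y)$ is
$$
G(z):=\max_{y'}g(x,y')-\min_{x'}g(x',y).
$$
As in [1], complexity is the number of iterations, and an iteration may solve one equation built from $\Phi_z$. Logarithms inside $O(\cdot)$ are understood to be at least $1$.

### 2.1 Assumptions

**Assumption 1.** For some $\mu>0$ and all $z,u\in\mathbb R^d$,
$$
\langle F(z)-F(u),z-u\rangle\ge\mu\|z-u\|^2 .
$$
In statements about $G$, we also assume that $F$ comes from problem (1).

**Assumption 2.** For some integer $p\ge1$, some $L_p>0$ and all $z,u\in\mathbb R^d$,
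$$
\|\nabla^{p-1}F(z)-\nabla^{p-1}F(u)\|\le L_p\|z-u\| .
$$

We use two textbook facts. The first is that a continuous strongly monotone map of $\mathbb R^d$ has exactly one zero [18, Theorem 2.3.3]. Thus $z^*$ exists, and Assumption 1 gives $\|z-z^*\|\le\|F(z)\|/\mu$. The second is Taylor's estimate
$$
\|F(u)-\Phi_z(u)\|\le\frac{L_p}{p!}\|u-z\|^p,\qquad
\|\nabla F(u)-\nabla\Phi_z(u)\|\le\frac{L_p}{(p-1)!}\|u-z\|^{p-1}, \tag{6}
$$
where the second inequality is for $p\ge2$.

Define
$$
\Delta(z,u):=\langle F(z),z-u\rangle-\frac\mu2\|z-u\|^2 .
$$
Assumption 1 gives $\Delta(z,z^*)\ge0$. For problem (1), let $z=(x,y)$ and $u=(x',y')$. Adding the strong convexity inequality for $g(\cdot,y)$ at $x$ and the one for $-g(x,\cdot)$ at $y$ gives
$$
g(x,y')-g(x',y)\le\Delta(z,u),\qquad\text{hence}\qquad G(z)\le\max_u\Delta(z,u)=\frac{\|F(z)\|^2}{2\mu}. \tag{7}
$$

## 3 Main results

### 3.1 Tensor extragradient method without restarts

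The method makes two oracle calls per iteration. It needs neither $R$ nor the target accuracy.

> **Algorithm 1.** Input: $z_0$, $p$, $L_p$, $\mu$. For $k=0,1,2,\dots$:
>
> 1. Find $\hat z_k$ such that
> $$\Phi_{z_k}(\hat z_k)+\lambda_k(\hat z_k-z_k)=0,\qquad \lambda_k=2L_p\|\hat z_k-z_k\|^{p-1}.$$
> 2. Set
> $$z_{k+1}=\frac{\lambda_kz_k+\mu\hat z_k-F(\hat z_k)}{\lambda_k+\mu}.$$

Step 1 has a unique solution. For $p=1$ it is $z_k-F(z_k)/(2L_1)$. For $p\ge2$, let $J(u)$ be the Jacobian of the map $u\mapsto\Phi_z(u)+2L_p\|u-z\|^{p-1}(u-z)$. By Assumption 1 and (6),
$$
\langle J(u)h,h\rangle\ge\big(\mu-L_p\|u-z\|^{p-1}+2L_p\|u-z\|^{p-1}\big)\|h\|^2\ge\mu\|h\|^2 .
$$
So the map is strongly monotone and has exactly one zero.

The following lemma is pure algebra. It uses no property of $F$, and $\mu$ is only a parameter in it.

**Lemma 1.** *Let $\lambda>0$, $\mu\ge0$ and $z,\hat z\in\mathbb R^d$. Put*
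$$
s=\|\hat z-z\|,\qquad e=F(\hat z)+\lambda(\hat z-z),\qquad z_+=\hat z-\frac{e}{\lambda+\mu}.
$$
*If $\|e\|\le\lambda s/2$, then for every $u\in\mathbb R^d$,*
$$
\frac2\lambda\Delta(\hat z,u)+\frac34s^2+\Big(1+\frac\mu\lambda\Big)\|z_+-u\|^2\le\|z-u\|^2. \tag{8}
$$

*Proof.* Expand both squared distances around $\hat z$:
$$
\begin{aligned}
\lambda\|z-u\|^2&=\lambda\|\hat z-u\|^2-2\lambda\langle\hat z-z,\hat z-u\rangle+\lambda s^2,\\
(\lambda+\mu)\|z_+-u\|^2&=(\lambda+\mu)\|\hat z-u\|^2-2\langle e,\hat z-u\rangle+\frac{\|e\|^2}{\lambda+\mu}.
\end{aligned}
$$
The first line minus the second equals $2\Delta(\hat z,u)+\lambda s^2-\|e\|^2/(\lambda+\mu)$. This is at least $2\Delta(\hat z,u)+\frac34\lambda s^2$. Divide by $\lambda$. ∎

In Algorithm 1, a long step makes the term $s^2$ in (8) large, and a short step makes $\mu/\lambda$ large. The two cases are combined by the inequality
$$
s^2+\frac{c}{s^{p-1}}\ge c^{\frac2{p+1}}\qquad(s>0,\ c\ge0). \tag{9}
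$$
Indeed, the first term alone suffices if $s^{p+1}\ge c$, and the second alone suffices otherwise.

From now on,
$$
s_k:=\|\hat z_k-z_k\|,\qquad a_k:=\|z_k-z^*\|^2/R^2 .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|z_0-z^*\|\le R$. Then Algorithm 1 satisfies, for all $k\ge0$,*
$$
a_{k+1}+\frac1{2K}\,a_{k+1}^{\frac2{p+1}}\le a_k,\qquad s_k^2\le\frac43R^2a_k. \tag{10}
$$
*In particular, $a_k\le(1+\frac1{2K})^{-k}$.*

*Proof.* If $s_k=0$, then $F(z_k)=0$ and $z_{k+1}=z_k=z^*$, so (10) holds.

Otherwise, Step 1 shows that the vector $e$ of Lemma 1 equals $F(\hat z_k)-\Phi_{z_k}(\hat z_k)$. By (6), $\|e\|\le L_ps_k^p=\lambda_ks_k/2$. Step 2 says that $z_{k+1}=z_+$. Apply (8) with $u=z^*$, drop $\Delta(\hat z_k,z^*)\ge0$, and use (9):
$$
R^2(a_k-a_{k+1})\ \ge\ \frac34s_k^2+\frac{\mu R^2a_{k+1}}{2L_ps_k^{p-1}}\ \ge\ \frac12\Big(\frac{\mu R^2a_{k+1}}{L_p}\Big)^{\frac2{p+1}}\ \ge\ \frac{R^2}{2K}\,a_{k+1}^{\frac2{p+1}} .
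$$
This gives both parts of (10). The last claim follows because $a_{k+1}\le a_0\le1$ implies $a_{k+1}^{2/(p+1)}\ge a_{k+1}$. ∎

### 3.2 Superlinear convergence

For $p\ge2$, the recursion (10) contains both terms of (5).

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 hold with $p\ge2$, and let $\|z_0-z^*\|\le R$. Put $k_0=\lceil10K\rceil$. Then Algorithm 1 satisfies, for all $j\ge0$,*
$$
\mu\|\hat z_{k_0+j}-z^*\|\le\|F(\hat z_{k_0+j})\|\le\mu R\,2^{-(3/2)^j}. \tag{11}
$$
*For problem (1), $G(\hat z_k)\le\varepsilon_G$ as soon as*
$$
k\ge\lceil10K\rceil+\log_{3/2}\log_2\max\Big\{2,\frac{\mu R^2}{\varepsilon_G}\Big\}.
$$

*Proof.* Put $b_k=2Ka_k^{1/3}$. Since $a_{k+1}\le1$ and $p\ge2$, we may replace the exponent $\frac2{p+1}$ in (10) by $\frac23$. Multiplying by $8K^3$ gives
$$
b_{k+1}^3+b_{k+1}^2\le b_k^3,\qquad b_0\le2K. \tag{12}
$$
In particular, $b_k$ is nonincreasing. For $b\ge\frac12$,
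$$
\Big(b+\frac15\Big)^3\le b^3+\Big(\frac35+\frac6{25}+\frac4{125}\Big)b^2\le b^3+b^2 .
$$
So $b_{k+1}\le b_k-\frac15$ as long as $b_{k+1}\ge\frac12$, and therefore $b_{k_0}\le\frac12$. Inequality (12) also gives $b_{k+1}\le b_k^{3/2}$. Hence
$$
b_{k_0+j}\le2^{-(3/2)^j}.
$$

It remains to pass from $b_k$ to the residual. Let $k\ge k_0$. By (10), $s_k^2\le R^2b_k^3/(6K^3)$. As $b_k\le\frac12$ and $K\ge1$, this yields $s_k\le Rb_k/(2K)$. Using Step 1, (6) and $L_pR^{p-1}\le\mu K^p$, we get
$$
\|F(\hat z_k)\|\le\lambda_ks_k+L_ps_k^p=3L_ps_k^p\le3\mu R\,(b_k/2)^p\le\mu R\,b_k .
$$
This proves (11). Finally, (7) gives $G(\hat z_{k_0+j})\le\mu R^2\,2^{-(3/2)^j}$, which is the last claim. ∎

**Remark 1 (comparison with [1]).** The bound (5) clearly implies (3). To compare it with (4), note that $L_1\ge\mu$, and put
$$
A=\frac{L_1L_2}{\mu^2},\qquad X=\frac{L_1^3}{2\mu^2\varepsilon_G}.
$$
Then (4) reads $O\big(K\log(AR)+\log\frac{\log X}{\log A}\big)$. Since $\mu R^2/\varepsilon_G\le2(AR)^2\cdot X/A^2$, the bound (5) is at most
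$$
O\big(K\log(AR)+\log\log(X/A^2)\big) \tag{13}
$$
for all values of the parameters.

The proof in [1] assumes $A>1$. In that case, once $\varepsilon_G$ is small enough that $\log X\ge(\log A)^2$, we have $\log\log X\le2\log\frac{\log X}{\log A}$. So (13) gives (4) as printed.

Some restriction of this kind is implicit in (4), because its quotient of logarithms depends on the unit of length. Replacing $g(z)$ by $c^{-2}g(cz)$ and $\varepsilon_G$ by $c^{-2}\varepsilon_G$ gives an equivalent problem with the same $K$ and $AR$. As $c\to\infty$, the quotient tends to $2$. Without a restriction, (4) would therefore give a complexity independent of $\varepsilon_G$, against the $\log\log(1/\varepsilon)$ lower bound of [19] for $p=2$. The form (13) does not depend on the unit.

### 3.3 Gradient norm minimization

Here $F$ is only monotone, which covers convex-concave $g$. In that case $\|F\|=\|\nabla g\|$. We use the standard regularization, as in [1, 20]. The corresponding proof in [1] also requires $p\ge2$.

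**Theorem 3.** *Let $F$ be monotone and satisfy Assumption 2 with $p\ge2$. Suppose that $F$ has a zero $z^*$ with $\|z_0-z^*\|\le R$. Given $\varepsilon_\nabla>0$, put $\mu=\varepsilon_\nabla/(2R)$ and run Algorithm 1 on $F_\mu(z)=F(z)+\mu(z-z_0)$. Then $\|F(\hat z_k)\|\le\varepsilon_\nabla$ for*
$$
k=\Big\lceil10\max\Big\{1,\frac{2L_pR^p}{\varepsilon_\nabla}\Big\}^{\frac2{p+1}}\Big\rceil .
$$

*Proof.* The operator $F_\mu$ satisfies Assumptions 1 and 2 with the same $L_p$. Let $z_\mu$ be its zero. Monotonicity of $F$ gives
$$
0\le\langle F(z_\mu),z_\mu-z^*\rangle=\mu\langle z_0-z_\mu,z_0-z^*\rangle-\mu\|z_0-z_\mu\|^2,
$$
so $\|z_0-z_\mu\|\le R$. By (11) with $j=0$, we have $\|F_\mu(\hat z_k)\|\le\mu R/2$ and $\|\hat z_k-z_\mu\|\le R/2$. Hence
$$
\|F(\hat z_k)\|\le\|F_\mu(\hat z_k)\|+\mu\|\hat z_k-z_0\|\le\frac{\mu R}2+\frac{3\mu R}2=\varepsilon_\nabla. \qquad∎
$$

### 3.4 The first-order case and the restarted method

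Nothing above depends on this subsection.

The bounds (3) and (4) also allow $p=1$. Then $K=L_1/\mu$, and Theorem 1 already gives linear convergence of the distance. For the duality gap we average with geometric weights, a device used by Nesterov and Scrimali [21].

**Proposition 1.** *Consider problem (1) under the assumptions of Theorem 1 with $p=1$. Put $P=1+\mu/(2L_1)$ and $\bar z_N=\sum_{k<N}P^k\hat z_k\big/\sum_{k<N}P^k$. If $P^N\ge2$, then*
$$
G(\bar z_N)\le\frac{4\mu R^2}{P^N-1}.
$$

*Proof.* Here $\lambda_k=\lambda=2L_1$ and $\sum_{k<N}P^k=\lambda(P^N-1)/\mu$. Fix $u=(x',y')$. Multiply (8) at step $k$ by $P^k$ and sum over $k<N$. By (7) and the convexity of $(x,y)\mapsto g(x,y')-g(x',y)$,
$$
\frac{2(P^N-1)}{\mu}\big(g(\bar x_N,y')-g(x',\bar y_N)\big)\le\|z_0-u\|^2-P^N\|z_N-u\|^2\le2\|z_0-z_N\|^2\le8R^2 .
$$
Maximize over $u$. ∎

This proves (3) for $p=1$. For (4) with $p=1$, the method of [1] uses second derivatives in its last stage, and we do the same. By Theorem 1, $O(K\log(L_2R/\mu))$ first-order iterations bring the distance down to $R'=\min\{R,\mu/L_2\}$. From there, Theorem 2 applies with $p=2$, radius $R'$ and $K=1$. The total is again bounded by (13).

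Inequalities (8) and (9) also give a direct analysis of the restarted method of [1], without the convergence theorem of [2]. In the unconstrained Euclidean setting, an iteration of HighOrderMirrorProx is
$$
\hat z_t=z_t-\gamma_t\Phi_{z_t}(\hat z_t),\qquad
\frac{p!}{32L_ps_t^{p-1}}\le\gamma_t\le\frac{p!}{16L_ps_t^{p-1}},\qquad
z_{t+1}=z_t-\gamma_tF(\hat z_t).
$$
We may assume that $s_t=\|\hat z_t-z_t\|>0$, since otherwise $z_t=z^*$. After $T$ iterations, put
$$
\Gamma=\sum_{t<T}\gamma_t,\qquad \bar z=\frac1\Gamma\sum_{t<T}\gamma_t\hat z_t,\qquad \delta=\frac1\Gamma\sum_{t<T}\gamma_t\langle F(\hat z_t),\hat z_t-z^*\rangle .
$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\|z_0-z^*\|\le R$, and let $T\ge(64L_pR^{p-1}/\mu)^{2/(p+1)}$. Then $\mu\|\bar z-z^*\|^2\le\delta\le\mu R^2/4$.*

*Proof.* The first inequality follows from Assumption 1 and the convexity of $\|\cdot\|^2$.

By (6), Lemma 1 applies with $\lambda=1/\gamma_t$ and with $0$ in place of $\mu$. Sum (8) with $u=z^*$, and apply (9) to each term:
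$$
R^2\ge\sum_{t<T}\Big(\frac34s_t^2+2\gamma_t\delta\Big)\ge\frac34\sum_{t<T}\Big(s_t^2+\frac{p!\,\delta}{12L_ps_t^{p-1}}\Big)\ge\frac{3T}4\Big(\frac{p!\,\delta}{12L_p}\Big)^{\frac2{p+1}} .
$$
The choice of $T$ gives $\delta\le\frac{(4/3)^{(p-1)/2}}{p!}\cdot\frac{\mu R^2}4\le\frac{\mu R^2}4$. ∎

Thus each epoch of [1, Algorithm 2], with the length prescribed there, halves the radius. After $\lceil\frac12\log_2(\mu R^2/\varepsilon_G)\rceil$ epochs of $O(K)$ iterations each, $\delta\le\varepsilon_G$. This is the estimate established in the proof of [1, Theorem 1].

## 4 Discussion

The proof of the main theorem consists of one expansion of squares (8), one scalar inequality (9) and one recursion (12). The proofs by restarts use the term $s_k^2$ only after summing it over an epoch, in order to bound the step sizes on average. Here it is balanced against the strong monotonicity term within the same iteration. Epochs and averaging then become unnecessary. The same recursion describes the method both far from the solution and near it, so no second method or local convergence theorem is needed.

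The result has some limits. Like [1], it concerns unconstrained problems, assumes that $\mu$ and $L_p$ are known, and does not count the arithmetic cost of the Taylor subproblem. The $\log\log$ bound is proved for Algorithm 1, and we do not reanalyse the cubic Newton stage used in [1].

It would be interesting to know whether the faster methods of [8, 11, 12] have a strongly monotone counterpart whose analysis reduces to a single scalar recursion.
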